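\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Regret}{\mathcal{R}}
\newcommand{\Bregret}{\mathcal{BR}}
\newcommand{\mucb}{\texttt{mUCB}\xspace}
\newcommand{\mts}{\texttt{mTS}\xspace}
\newcommand{\mmts}{\texttt{mmTS}\xspace}
\newcommand{\mbid}{\texttt{mBid}\xspace}
\newcommand{\mmbid}{\texttt{mmBid}\xspace}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{The Sharp Minimax Regret of Latent Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

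\begin{document}
\maketitle

\begin{abstract}
In a \emph{latent bandit}, rewards follow one of $m$ known models, indexed by a hidden state. For $n$ rounds, arbitrary contexts and $\sigma^2$-sub-Gaussian noise, Hong et al.\ (2020) proved the regret bound $3m+2\sigma\sqrt{6mn\log n}$. We give a deterministic algorithm with regret at most $2(m-1)+2\sigma\sqrt{(m-1)n}$, and we show that the leading constant is optimal. When contexts may depend on the history and there are at least $m$ arms, the minimax regret is $(2+o(1))\sigma\sqrt{mn}$ as $m$ and $n/m$ grow. The analysis extends to misspecified models, and it shows that Thompson sampling attains the same constant in Bayes regret. For rewards in $[0,1]$ the bound is $\sqrt{(m-1)n}$, with no additive term. As a by-product, the minimax regret of the adversarial $K$-armed bandit is at most $\sqrt{(K-1)n}$, improving the bound $\sqrt{2Kn}$ of Lattimore and Szepesv\'ari (2019).
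\end{abstract}

\section{Introduction}

A recommender system often has good models of several types of users, but does not know the type of the user it is serving. It must learn the type from the responses to its own recommendations. \emph{Latent bandits} \citep{maillard,zhou,hong} formalize this task. The agent is given a reward model for each of $m$ latent states, and it competes over $n$ rounds with an agent that knows the true state.

\citet{hong} showed that the cost of not knowing the state can be bounded independently of the number of arms and of the way contexts arise. Their main theorem bounds the regret of an optimistic algorithm, \mucb, by $3m+2\sigma\sqrt{6mn\log n}$, where $\sigma$ is the noise level. For rewards in $[0,1]$, the logarithm can be removed by treating each state as an arm of an adversarial bandit \citep{audibert}. The best leading term that we know of for this approach is $\sqrt{2mn}$ \citep{ls19,zimmert}, which does not shrink with the noise. Later bounds for general function classes do shrink with the noise, but carry logarithmic factors \citep{jia,pacchiano}. None of these results determines the leading term of the minimax regret.

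We determine it. Our algorithm uses no confidence intervals. Each state bids its predicted reward minus a penalty, and the highest bidder chooses the arm. The penalty has two properties. For the true state it is a supermartingale. For every other state, its reciprocal acts as a budget that pays for the regret caused by that state. An initial penalty $\kappa$ therefore costs $n\kappa$ for the true state and about $\sigma^2/\kappa$ for each of the others. Balancing the two costs gives $2\sigma\sqrt{(m-1)n}$.

The paper makes three contributions. In Sec.~\ref{sec:algorithms}, we introduce the algorithm, for both exact and misspecified models. In Sec.~\ref{sec:bounds}, we remove the factor $\sqrt{6\log n}$ from all four regret bounds of \citet{hong}, including those for their unmodified Thompson sampling algorithms. In Sec.~\ref{sec:lower}, we prove a lower bound with leading term $2\sigma\sqrt n(\sqrt m-1)$, so the remaining constant cannot be improved.

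\section{Problem Formulation}

Our notation follows \citet{hong}. There are arms $\Aset=[K]$, contexts $\Xset$, and latent states $\Sset$, with $m=|\Sset|\ge2$. We write $y^+=\max\{y,0\}$ and break ties by a fixed rule.

In round $t\in[n]$, the agent sees $X_t\in\Xset$, plays $A_t\in\Aset$, and receives a reward $R_t$. Given everything that precedes it, $R_t$ has law $P(\cdot\mid A_t,X_t,s_*,\theta_*)$, where $s_*$ is the true state and $\theta_*$ is the true model. The mean of $P(\cdot\mid a,x,s,\theta)$ is $\mu(a,x,s,\theta)$. We drop the last argument when it is $\theta_*$, and set $\mu_t=\mu(A_t,X_t,s_*)$. The history $H_t$ lists the contexts, arms and rewards before round $t$. The context process is arbitrary. In particular, $X_t$ may depend on $H_t$.

Every reward law is $\sigma^2$-sub-Gaussian for a known $\sigma>0$, meaning that $\E e^{\lambda(R-\E R)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$. We consider three increasingly strong normalizations. Each comes with a constant $c$ that appears in our bounds.
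\begin{itemize}
\item[(A)] No arm is suboptimal by more than $1$, as in \citep{hong}. Here $c=2$.
\item[(B)] All mean rewards lie in $[0,1]$. Here $c=1$.
\item[(C)] All rewards lie in $[0,1]$. Here $c=0$ and $\sigma=1/2$.
\end{itemize}

With $A_{t,*}=\arg\max_a\mu(a,X_t,s_*)$, the \emph{regret} and the \emph{Bayes regret} are
\[
\Regret(n;s_*,\theta_*)=\E\sum_{t=1}^n\big(\mu(A_{t,*},X_t,s_*)-\mu_t\big),
\qquad
\Bregret(n)=\E\,\Regret(n;S_*,\theta_*).
\]
In the Bayes regret, $S_*$ is drawn from a prior $P_1$ with full support, and $\theta_*$ is either fixed or drawn from a prior as well. In this setting we assume that the rule generating $X_t$ from $H_t$ does not involve $(S_*,\theta_*)$, so that the posterior is determined by the reward likelihoods.

\section{Algorithms}
\label{sec:algorithms}

We first describe our algorithm for an exact model, then adapt it to model error, and finally recall Thompson sampling. Given model parameters $\hat\theta$, we write $\hat\mu(a,x,s)=\mu(a,x,s,\hat\theta)$.

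\subsection{Bidding with Perfect Model (\mbid)}

Suppose that $\hat\theta=\theta_*$. In round $t$, state $s$ makes the \emph{claim} $V_t(s)=\max_a\hat\mu(a,X_t,s)$, carries a \emph{penalty} $\kappa_t(s)>0$, and \emph{bids} $V_t(s)-\kappa_t(s)$. The highest bidder $B_t$ plays its best arm, and only its penalty is updated. A state whose penalty reaches $1$ stops bidding. We call this algorithm \mbid. It is Alg.~\ref{alg:bid} with $\varepsilon=0$. Auctions among hypotheses appear in earlier work \citep{baum,oesterheld}; our contribution to this scheme is the penalty.

The update uses the Mills ratio of the standard normal distribution,
\[
M(w)=\int_0^\infty e^{-\lambda w-\lambda^2/2}\,d\lambda=e^{w^2/2}\int_w^\infty e^{-y^2/2}\,dy,
\]
which is a decreasing bijection from $\mathbb R$ to $(0,\infty)$. If the winner has penalty $\kappa$ and the reward falls short of its claim by $z\in\mathbb R$, its new penalty is
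\begin{align}
\Gamma(\kappa,z)&=\sigma M\Big(\frac{\sigma}{\kappa}-\frac z\sigma\Big) &&\text{under (A) or (B)},\label{eq:mills}\\
\Gamma(\kappa,z)&=\frac{1}{1/\kappa+4(\kappa-z)} &&\text{under (C), with }1/0=\infty.\label{eq:bounded}
\end{align}
To interpret these rules, call $\sigma^2/\kappa$ the wealth of a state. Rule~\eqref{eq:bounded} says exactly that the winner pays its bid and collects the reward. Rule~\eqref{eq:mills} does nearly the same when the wealth is large, because $1/M(w)=w+1/w+O(w^{-3})$ as $w\to\infty$. It also keeps the wealth positive when rewards are unbounded.

\begin{algorithm}[tb]
\caption{\mbid ($\varepsilon=0$) and \mmbid ($\varepsilon>0$)}\label{alg:bid}
\begin{algorithmic}[1]
\State \textbf{Input:} model $\hat\theta$, noise level $\sigma$, horizon $n$, error level $\varepsilon$
\State $\kappa_1(s)\gets\sigma\sqrt{(m-1)/n}$ for all $s\in\Sset$
\For{$t\gets1,\dots,n$}
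\State Observe $X_t$ and set $V_t(s)\gets\max_a\hat\mu(a,X_t,s)-\varepsilon$ for all $s$
\State $C_t\gets\{s:\kappa_t(s)<1\}$ and $\kappa_{t+1}\gets\kappa_t$
\If{$C_t=\emptyset$} play any arm
\Else
\State $B_t\gets\arg\max_{s\in C_t}\,\big(V_t(s)-\kappa_t(s)\big)$
\State Play $A_t\gets\arg\max_a\hat\mu(a,X_t,B_t)$ and observe $R_t$
\State $\kappa_{t+1}(B_t)\gets\Gamma\big(\kappa_t(B_t),\,V_t(B_t)-R_t\big)$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Bidding with Misspecified Model (\mmbid)}

Now suppose only that $|\hat\mu-\mu|\le\varepsilon$ uniformly, with high probability. As in \citep{hong}, we lower each prediction by $\varepsilon$. The true state then never claims more than its arm delivers in expectation, which keeps its penalty a supermartingale. We call the resulting algorithm \mmbid.

\subsection{Thompson Sampling (\mts and \mmts)}

We use the two Thompson sampling (TS) algorithms of \citet{hong} without change. \mts knows $\theta_*$, draws $B_t$ from the posterior of $S_*$, and plays the best arm of state $B_t$. \mmts draws a state $B_t$ and a model from the joint posterior of $(S_*,\theta_*)$, and plays the best arm of that pair. Neither algorithm needs the horizon.

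\section{Regret Analysis}
\label{sec:analysis}

All of our upper bounds come from one decomposition and two properties of the penalties. We explain these first and then state the results. Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{Regret Decomposition}

Consider \mbid in a round with $s_*\in C_t$. The winning bid is at least the bid of $s_*$, so
\begin{equation}
\mu(A_{t,*},X_t,s_*)-\mu_t\le\kappa_t(s_*)+\big[V_t(B_t)-\kappa_t(B_t)-\mu_t\big].
\label{eq:decomposition}
\end{equation}
The regret is thus at most the penalty of the true state plus the amount by which the winner overbids. Unlike an upper confidence bound, the bid of the true state is always below the optimal mean reward.

Under \mts, the states $B_t$ and $S_*$ have the same conditional law, so \eqref{eq:decomposition} holds in expectation for any bounded penalties computed from the past. This passage from index policies to TS is due to \citet{russo}, and it is also the route taken in \citep{hong}.

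\subsection{Key Steps in Our Proofs}

\textbf{Step 1: The true penalty does not grow on average.}
Rule~\eqref{eq:mills} is a mixture of exponential test statistics, in the manner of \citet{robbins}. For centered $1$-sub-Gaussian $\xi$ and $u>0$, it satisfies $\E M(u+\xi)\le1/u$. Hence the first term in \eqref{eq:decomposition} contributes at most $n\kappa_1(s_*)$.

\textbf{Step 2: Each state has a fixed budget for overbidding.}
We show that the expected total overbid of state $s$ is at most $\sigma^2/\kappa_1(s)+c$, however often it wins. Under (A), very large overbids are first truncated. The proof uses a potential function and a strengthening of Birnbaum's inequality for $M$ \citep{birnbaum}. The extra term in that inequality pays for the tails of the noise, so no union bound over rounds is needed.

\textbf{Step 3: Transfer to TS.}
Steps 1 and 2 do not depend on how the winner is selected. We can therefore run the penalties alongside TS, purely for the analysis, and tune their initial values to the prior.

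\textbf{Step 4: Lower bound.}
We choose each context from the current posterior $P_t$, so that the cost of each arm offsets the value of the information it reveals. That value is measured by the potential $2\sigma\sqrt{n-t+1}\,(\sum_s\sqrt{P_t(s)}-1)$. Whichever arm is played, the regret is at least the expected drop of the potential, up to a small error.

\subsection{Regret Bounds}
\label{sec:bounds}

We begin with the main result, which replaces Theorem~1 of \citep{hong}.

\begin{theorem}
\label{thm:main}
Let $\hat\theta=\theta_*$, and assume (A), (B) or (C). For every $s_*\in\Sset$ and every context process, \mbid satisfies
\[
\Regret(n;s_*,\theta_*)\le c\,(m-1)+2\sigma\sqrt{(m-1)n}.
\]
In particular, its regret under (C) is at most $\sqrt{(m-1)n}$.
\end{theorem}

For instance, take $m=5$, $\sigma=0.5$, $n=500$ and means in $[0,1]$, as in the simulations of \citep{hong}. The guarantee improves from about $320$ to less than $49$. A term linear in $m$ is needed in any bound that holds for all $\sigma$. Indeed, with noiseless rewards $\ind{a=s_*}$, a uniformly random state and $n\ge m$, every policy has expected regret at least $(m-1)/2$.

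TS has the same guarantee on average, and a better one when the prior is informative. For TS we assume bounded means, which is slightly stronger than (A).

\begin{corollary}
\label{cor:ts}
Let $\hat\theta=\theta_*$ and $S_*\sim P_1$, and assume (B) or (C). For every $n$, \mts satisfies
\[
\Bregret(n)\le c\,(m-1)+2\sigma\sqrt n\sum_{s\in\Sset}\sqrt{P_1(s)(1-P_1(s))}\le c\,(m-1)+2\sigma\sqrt{(m-1)n}.
\]
\end{corollary}

The next two results allow model error. They replace Theorem~2 and Corollary~2 of \citep{hong}.

\begin{theorem}
\label{thm:misspecified}
Assume (A) or (B). Let $\hat\theta$ be computed before the interaction, and suppose that $\sup_{a,x,s}|\hat\mu(a,x,s)-\mu(a,x,s)|\le\varepsilon$ with probability at least $1-\delta$. For every $s_*\in\Sset$, \mmbid satisfies
\[
\Regret(n;s_*,\theta_*)\le n\delta+2n\varepsilon+c\,(m-1)+2\sigma\sqrt{(m-1)n}.
\]
\end{theorem}

\begin{corollary}
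\label{cor:mmts}
Assume (B), let $(S_*,\theta_*)$ be drawn from the prior, and let $\bar\mu(a,x,s)=\E\,\mu(a,x,s,\theta_*)$. Suppose that $\sup_{a,x,s}|\bar\mu(a,x,s)-\mu(a,x,s,\theta_*)|\le\varepsilon$ with probability at least $1-\delta$. Then \mmts satisfies
\[
\Bregret(n)\le n\delta+2n\varepsilon+m+2\sigma\sqrt n\sum_{s\in\Sset}\sqrt{P_1(s)}\le n\delta+2n\varepsilon+m+2\sigma\sqrt{mn}.
\]
\end{corollary}

The argument also applies to the adversarial $K$-armed bandit. There, a table $r\in[0,1]^{n\times K}$ is fixed in advance, the agent observes only $r_t(A_t)$, and the regret is $\max_a\E\sum_t(r_t(a)-r_t(A_t))$. Taking the best arm as the latent state improves the bound $\sqrt{2Kn}$ of \citet{ls19}. Like theirs, our proof of this result uses a minimax theorem and is not constructive.

\begin{corollary}
\label{cor:adversarial}
The minimax regret of the adversarial $K$-armed bandit is at most $\sqrt{(K-1)n}$.
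\end{corollary}

\subsection{Lower Bound}
\label{sec:lower}

The classical construction \citep{auer} shows that the order $\sqrt{mn}$ is necessary. The following result also matches the constant.

\begin{theorem}
\label{thm:lower}
Let $K\ge m$, $n\ge m$, $\sigma>0$ and $0<\gamma\le\min\{1/2,1/(4\sigma)\}$, and fix a prior $P_1$. There is a latent bandit satisfying (B), with a known model, finitely many contexts, and $X_t$ a function of $H_t$, in which every policy has
\[
\Bregret(n)\ge2\sigma\sqrt n\Big(\sum_{s\in\Sset}\sqrt{P_1(s)}-1\Big)-2\sigma m\Big(1+\frac1\gamma\log\frac nm\Big).
\]
All rewards in this bandit lie within $(1+\gamma)\sigma$ of $1/2$.
\end{theorem}

Let $\Regret^*$ be the smallest regret that can be guaranteed for all known models satisfying (A), all context processes and all true states. Fix $\sigma$, let $K,n\ge m$, and take $P_1$ uniform. Theorems~\ref{thm:main} and~\ref{thm:lower} give
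\[
2\sigma\sqrt n\,(\sqrt m-1)-O\Big(m\log\frac{en}{m}\Big)\le\Regret^*\le2\sigma\sqrt{(m-1)n}+2(m-1).
\]
Therefore
\[
\Regret^*=(2+o(1))\,\sigma\sqrt{mn}\qquad\text{as }m\to\infty\text{ and }n/m\to\infty.
\]
The same holds under (B). Under (C) the minimax regret is $(1+o(1))\sqrt{mn}$, as we see by taking $\gamma=(m/n)^{1/4}$ and $\sigma=1/(2+2\gamma)$ in Theorem~\ref{thm:lower}. Finally, for every prior, the coefficients of $\sqrt n$ in Corollary~\ref{cor:ts} and Theorem~\ref{thm:lower} differ by at most $2\sigma$. So $\sum_s\sqrt{P_1(s)}$ measures the worst-case difficulty of a prior, and \mts has the optimal leading constant when this sum is large.

\section{Related Work}

\textbf{Latent bandits.}
\citet{maillard} studied the problem without contexts, and \citet{zhou} added them. We build on \citet{hong}, from whom we take the setting, the error model and the TS algorithms. Later papers consider changing states \citep{hong_ns,listoltz}, mixture priors \citep{hong_mix}, and states that specify only an ordering of the arms \citep{carlsson}. They extend the model, whereas we sharpen the guarantee for the basic one.

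\textbf{Minimax and Bayes regret.}
\citet{audibert} removed the logarithm from the minimax regret of $K$-armed bandits, and \citet{bubeckliu} did so for the Bayes regret of TS. \citet{ls19} obtained $\sqrt{2Kn}$ using the potential $\sum_s\sqrt{p_s}$, and \citet{zimmert} matched that leading term with an efficient algorithm. Our lower bound uses the same potential, weighted by the remaining time. The idea of an adversary that makes all actions equally good is known from prediction with expert advice \citep{gravin}. The trade-off between states in our Eq.~\eqref{eq:general} has the shape of the Pareto frontier of \citet{pareto}. \citet{liuli} used the martingale property of the inverse posterior to analyze TS with two models, which is similar in spirit to our Step~1.

\textbf{Structured bandits.}
A latent bandit is a realizable contextual bandit with a finite function class. For known noise level and eluder dimension $d$, \citet{jia} and \citet{pacchiano} together give regret $\tilde O(\sigma\sqrt{\min\{K,d\}\,n\log m}+d\log m)$. These bounds, and the $O(\sqrt{Kn\log m})$ bound of EXP4 \citep{auer}, can be better than ours when $K$ or $d$ is small compared with $m$. Our results concern the worst case with $K\ge m$, which is the regime of \citep{hong}.

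\textbf{Auctions among hypotheses.}
\citet{baum} proposed learning through an economy of agents that bid for control. In the construction of \citet{oesterheld}, the highest-bidding hypothesis chooses the action, pays its bid and receives the reward. There, bids are capped by wealth, hypotheses receive an allowance, and the guarantees are asymptotic. In \mbid, bids are lowered in inverse proportion to wealth, and this yields the sharp finite-time bound.

\section{Conclusions}

We identified the leading term $2\sigma\sqrt{mn}$ of the minimax regret of latent bandits. A deterministic index policy attains it, and so does TS in Bayes regret. Two questions remain open. First, our lower bound uses contexts that react to the history. Our upper bounds also hold for contexts fixed in advance, but the best constant there may be smaller, and we do not claim that Corollary~\ref{cor:adversarial} is sharp. Second, for fixed $m$ we locate the coefficient of $\sigma\sqrt n$ only between $2(\sqrt m-1)$ and $2\sqrt{m-1}$.

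\appendix

\section{Proofs}
\label{sec:proofs}

We start with an inequality for the Mills ratio. Without the exponential term, the left inequality below is that of \citet{birnbaum}.

\begin{lemma}
\label{lem:mills}
Let $w\in\mathbb R$ and $u=1/M(w)$. Then
\[
u-\frac1u+\frac{e^{-1-u^2/2}}{u}\le w\le u.
\]
\end{lemma}

\begin{proof}
The right inequality is trivial for $w\le0$, and follows from $M(w)\le1/w$ for $w>0$.

For $v>0$, let $g(v)=e^{-1-v^2/2}$ and $f(v)=v-(1-g(v))/v$. Then $v(v-f)=1-g$ and $f'=(1-g)(1+v^{-2})$. Define
\[
D(v)=e^{-f(v)^2/2}\Big(M(f(v))-\frac1v\Big)=\int_{f(v)}^\infty e^{-y^2/2}\,dy-\frac{e^{-f(v)^2/2}}{v}.
\]
Differentiating gives
\[
D'(v)=\frac{e^{-f^2/2}}{v^2}\big(1-v(v-f)f'\big)=\frac{e^{-f^2/2}}{v^2}\big(1-(1-g)^2(1+v^{-2})\big).
\]
The function $2g(v)(1+v^2)$ is largest at $v=1$, where it equals $4e^{-3/2}<1$. Hence
\[
(1-g)^2(1+v^2)\ge(1-2g)(1+v^2)\ge v^2,
\]
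and so $D'\le0$. Since $D(v)\to0$ as $v\to\infty$, we have $D\ge0$. At $v=u$ this reads $M(f(u))\ge1/u=M(w)$. As $M$ is strictly decreasing, $f(u)\le w$.
\end{proof}

The next two lemmas concern the penalty of a single state. Let $(\F_t)$ be a filtration, and let $R_t$ be $\F_{t+1}$-measurable with conditional mean $\mu_t$ given $\F_t$. An \emph{account} consists of a constant $\kappa_1>0$ and $\F_t$-measurable indicators $I_t\in\{0,1\}$ and claims $V_t\in\mathbb R$. Its penalty evolves as
\[
\kappa_{t+1}=\begin{cases}\Gamma(\kappa_t,V_t-R_t)&\text{if }I_t=1,\\ \kappa_t&\text{if }I_t=0.\end{cases}
\]
We require that whenever $I_t=1$, we have $\kappa_t<1$ and $V_t-\mu_t\ge-L$, for some constant $L$. Any term multiplied by $I_t=0$ is read as zero. In our applications, unless stated otherwise, $\F_t$ is generated by the true state and model and by everything that occurs before $R_t$.

\begin{lemma}
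\label{lem:account}
Consider an account with rule~\eqref{eq:mills}, where $R_t$ is $\sigma^2$-sub-Gaussian given $\F_t$.
\begin{itemize}
\item[(a)] If $V_t\le\mu_t$ whenever $I_t=1$, then $\E\kappa_t\le\kappa_1$ for all $t$.
\item[(b)] For any claims and any $b\ge0$,
\[
\E\sum_{t=1}^nI_t\big(\min\{V_t-\mu_t,b\}-\kappa_t\big)\le\frac{\sigma^2}{\kappa_1}+b.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $\E_t=\E[\,\cdot\mid\F_t]$, and define $W_t$ by $\kappa_t=\sigma M(W_t)$. In a round with $I_t=1$, let
\[
u=\frac{\sigma}{\kappa_t}=\frac1{M(W_t)},\qquad \xi=\frac{R_t-\mu_t}{\sigma},\qquad d=V_t-\mu_t.
\]
Rule~\eqref{eq:mills} says that $W_{t+1}=u+\xi-d/\sigma$.

(a) Here $d\le0$. By the monotonicity of $M$ and Tonelli's theorem,
\[
\E_t\kappa_{t+1}\le\sigma\,\E_tM(u+\xi)=\sigma\int_0^\infty e^{-\lambda u-\lambda^2/2}\,\E_te^{-\lambda\xi}\,d\lambda\le\frac\sigma u=\kappa_t.
\]
The penalty is unchanged when $I_t=0$, so it is a supermartingale.

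(b) Let $F_t=(\sigma W_t+b)^+$. Consider a round with $I_t=1$, and let $\bar d=\min\{d,b\}$. Then
\[
F_{t+1}=\big(\sigma(u+\xi)+b-d\big)^+\le\sigma(u+\xi)^++b-\bar d.
\]
For every real $y$ we have $y^+\le e^{uy-1}/u$. Using this, then sub-Gaussianity, and then Lemma~\ref{lem:mills},
\[
\E_t(u+\xi)^+=u+\E_t(-u-\xi)^+\le u+\frac{e^{-1-u^2}\,\E_te^{-u\xi}}{u}\le u+\frac{e^{-1-u^2/2}}u\le W_t+\frac1u.
\]
Thus $\E_tF_{t+1}\le\sigma W_t+\kappa_t+b-\bar d\le F_t-(\bar d-\kappa_t)$. Including the rounds with $I_t=0$, we have shown that
\[
I_t\big(\min\{V_t-\mu_t,b\}-\kappa_t\big)\le F_t-\E_tF_{t+1}.
\]
The left side is bounded, so each $F_t$ is integrable by induction. We take expectations and sum over $t$. The claim follows from $F_{n+1}\ge0$ and $F_1\le\sigma^2/\kappa_1+b$, where the latter is the right inequality of Lemma~\ref{lem:mills}.
\end{proof}

\begin{lemma}
\label{lem:bounded}
Consider an account with rule~\eqref{eq:bounded}, where $R_t,V_t\in[0,1]$ and $\sigma=1/2$.
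\begin{itemize}
\item[(a)] If $V_t\le\mu_t$ whenever $I_t=1$, then $\E\kappa_t\le\kappa_1$ for all $t$.
\item[(b)] For any claims, $\E\sum_{t=1}^nI_t(V_t-\mu_t-\kappa_t)\le\sigma^2/\kappa_1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u_t=1/(4\kappa_t)$. In a round with $I_t=1$, rule~\eqref{eq:bounded} says that $u_{t+1}=z+R_t$, where $z=u_t+\kappa_t-V_t$. Since $u_t+\kappa_t\ge2\sqrt{u_t\kappa_t}=1$, we have $z\ge0$. So $u_t\ge0$ for all $t$.

(b) We have $\sum_tI_t(V_t-R_t-\kappa_t)=u_1-u_{n+1}\le u_1=\sigma^2/\kappa_1$. Now take expectations.

(a) Let $I_t=1$ and $u=u_t$. If $z=0$, then $u=1/2$ and $V_t=1$. In that case $R_t=1$ almost surely, and $u_{t+1}=1\ge u$. If $z>0$, convexity gives $1/(z+R_t)\le(1-R_t)/z+R_t/(z+1)$. Therefore
\[
\E\Big[\frac1{u_{t+1}}\,\Big|\,\F_t\Big]\le\frac{z+1-V_t}{z(z+1)}=\frac1u-\frac{(z-u+1/2)^2}{u\,z(z+1)}\le\frac1u,
\]
where the equality follows by substituting $V_t=u+1/(4u)-z$. So $\kappa_t$ is a supermartingale.
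\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We prove a more general bound. Run Alg.~\ref{alg:bid} with any positive initial penalties and a fixed model satisfying $\sup|\hat\mu-\mu|\le\varepsilon$, where $\varepsilon=0$ under (C). We show that
\begin{equation}
\Regret(n;s_*,\theta_*)\le2n\varepsilon+n\kappa_1(s_*)+\sum_{s\ne s_*}\Big(\frac{\sigma^2}{\kappa_1(s)}+c\Big).
\label{eq:general}
\end{equation}
The theorem is the case $\varepsilon=0$ and $\kappa_1(s)=\sigma\sqrt{(m-1)/n}$.

Let $\Delta_t=\mu(A_{t,*},X_t,s_*)-\mu_t\in[0,1]$ and $d_t(s)=V_t(s)-\mu_t$. By the accuracy of the model,
\begin{equation}
\Delta_t-2\varepsilon\le d_t(s_*)\le\Delta_t\le1,\qquad\text{and}\qquad d_t(s_*)\le0\ \text{ if }B_t=s_*.
\label{eq:honest}
\end{equation}
Let $\bar d_t(s)=\min\{d_t(s),2\}$ under (A). Under (B) and (C), let $\bar d_t(s)=d_t(s)$, which is at most $1$. Define $J_t(s)=\ind{s_*\in C_t,\,B_t=s}$. We claim that
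\begin{equation}
d_t(s_*)\le\kappa_t(s_*)+\sum_{s\ne s_*}J_t(s)\big(\bar d_t(s)-\kappa_t(s)\big).
\label{eq:pointwise}
\end{equation}
There are three cases.
\begin{itemize}
\item If $s_*\notin C_t$, the sum vanishes and $d_t(s_*)\le1\le\kappa_t(s_*)$.
\item If $B_t=s_*$, the sum vanishes and $d_t(s_*)\le0$.
\item If $s_*\in C_t$ and $B_t=s\ne s_*$, comparing bids gives $d_t(s_*)\le\kappa_t(s_*)+d_t(s)-\kappa_t(s)$. We also have $d_t(s_*)\le1\le\kappa_t(s_*)+2-\kappa_t(s)$, because $\kappa_t(s)<1$. These two bounds give \eqref{eq:pointwise}.
\end{itemize}

The penalty of $s_*$ is that of an account with indicators $\ind{B_t=s_*}$ and claims $V_t(s_*)$. By \eqref{eq:honest} and part (a) of Lemma~\ref{lem:account} or~\ref{lem:bounded}, we have $\E\kappa_t(s_*)\le\kappa_1(s_*)$.

For $s\ne s_*$, consider the account with initial penalty $\kappa_1(s)$, indicators $J_t(s)$ and claims $V_t(s)$. A state outside $C_t$ is never updated again, so the sets $C_t$ are decreasing. The penalty of this account therefore equals $\kappa_t(s)$ in every round with $s_*\in C_t$. When $J_t(s)=1$, we have $\kappa_t(s)<1$ and $d_t(s)\ge d_t(s_*)-\kappa_t(s_*)\ge-2\varepsilon-1$, as required of an account. Lemma~\ref{lem:account}(b) with $b=c$, or Lemma~\ref{lem:bounded}(b) under (C), gives
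\[
\E\sum_{t=1}^nJ_t(s)\big(\bar d_t(s)-\kappa_t(s)\big)\le\frac{\sigma^2}{\kappa_1(s)}+c.
\]
Summing \eqref{eq:pointwise} over $t$, taking expectations, and using $\Delta_t\le d_t(s_*)+2\varepsilon$ proves \eqref{eq:general}. \qed

\subsection{Proof of Corollary~\ref{cor:ts}}
\label{sec:tsproof}

We first derive a decomposition that serves both TS algorithms. Let $\G_t$ be generated by $H_t$, $X_t$, and the posterior samples of earlier rounds. Given $\G_t$, the pairs $(A_t,B_t)$ and $(A_{t,*},S_*)$ have the same law.

Let $V_t(a,s)\le1$ be bounded and $\G_t$-measurable. For each state $s$, run an account with claims $V_t(A_t,s)$ and indicators
\[
I_t(s)=\ind{B_t=s,\ V_t(A_t,s)>\kappa_t(s)}.
\]
Note that $I_t(s)=1$ implies $\kappa_t(s)<1$. The index $U_t(a,s)=(V_t(a,s)-\kappa_t(s))^+$ is bounded and $\G_t$-measurable, so $\E U_t(A_t,B_t)=\E U_t(A_{t,*},S_*)$. Hence $\Bregret(n)=T_1+T_2$, where
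\begin{align}
T_1&=\E\sum_{t=1}^n\big(\mu(A_{t,*},X_t,S_*,\theta_*)-U_t(A_{t,*},S_*)\big),\label{eq:T1}\\
T_2&=\E\sum_{t=1}^n\big(U_t(A_t,B_t)-\mu_t\big)\le\sum_{s\in\Sset}\E\sum_{t=1}^nI_t(s)\big(V_t(A_t,s)-\mu_t-\kappa_t(s)\big).\label{eq:T2}
\end{align}
The inequality holds because a round with $I_t(B_t)=0$ contributes $-\mu_t\le0$ to $T_2$.

For \mts, take $V_t(a,s)=\mu(a,X_t,s)$ and condition on $S_*=j$. Then $V_t(A_t,j)=\mu_t$. Each summand of $T_1$ is at most $\kappa_t(j)$, which has conditional mean at most $\kappa_1(j)$ by part (a) of Lemma~\ref{lem:account} or~\ref{lem:bounded}. In \eqref{eq:T2}, the term $s=j$ is nonpositive. Since $V_t(A_t,s)-\mu_t\le1$, every other term is at most $\sigma^2/\kappa_1(s)+c$, by Lemma~\ref{lem:account}(b) with $b=1$ or by Lemma~\ref{lem:bounded}(b). Averaging over $j$ gives
\[
\Bregret(n)\le c\,(m-1)+\sum_{s\in\Sset}\Big(nP_1(s)\kappa_1(s)+(1-P_1(s))\frac{\sigma^2}{\kappa_1(s)}\Big).
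\]
The choice $\kappa_1(s)=\sigma\sqrt{(1-P_1(s))/(nP_1(s))}$ proves the first inequality of the corollary. The second follows from the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Theorem~\ref{thm:misspecified}}

Condition on $\hat\theta$. If $\sup|\hat\mu-\mu|\le\varepsilon$, apply \eqref{eq:general} with $\kappa_1(s)=\sigma\sqrt{(m-1)/n}$. Otherwise the regret is at most $n$, and this case has probability at most $\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:mmts}}

Use \eqref{eq:T1} and \eqref{eq:T2} with $V_t(a,s)=\bar\mu(a,X_t,s)-\varepsilon$, and condition on $(S_*,\theta_*)$. Lemma~\ref{lem:account}(b) with $b=1$ does not require accurate claims, so $T_2\le\sum_s(\sigma^2/\kappa_1(s)+1)$.

Let $\mathcal E$ be the accuracy event in the statement, which depends only on $\theta_*$. On $\mathcal E$, each summand of $T_1$ is at most $2\varepsilon+\kappa_t(S_*)$. Moreover $V_t(A_t,S_*)\le\mu_t$ on $\mathcal E$, so Lemma~\ref{lem:account}(a) applies to the account of $S_*$. Outside $\mathcal E$, each summand is at most $1$, because $U_t\ge0$. Therefore
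\[
T_1\le n\delta+2n\varepsilon+n\sum_{s\in\Sset}P_1(s)\kappa_1(s).
\]
Taking $\kappa_1(s)=\sigma/\sqrt{nP_1(s)}$ proves the first inequality, and $\sum_s\sqrt{P_1(s)}\le\sqrt m$ gives the second. \qed

\subsection{Proof of Corollary~\ref{cor:adversarial}}

By Theorem~1 of \citet{ls19}, the minimax regret equals the supremum, over finitely supported priors on reward tables, of the smallest Bayes regret of any policy. Fix such a prior. Let $S_*=\arg\max_a\sum_tr_t(a)$, and let $\Sset$ be its support, of size $m\le K$. If $m=1$, playing that arm has zero regret, so assume $m\ge2$.

Let $\G_t$ be generated by the past arms and rewards. Consider the policy that draws $A_t=B_t$ from the law of $S_*$ given $\G_t$, conditionally independently of the table. Define
\[
V_t(a,s)=\E[r_t(a)\mid\G_t,S_*=s]\in[0,1],
\]
with value $0$ if $s$ has posterior probability zero. Let $\F_t$ be generated by $\G_t$, $S_*$ and $B_t$, and let $R_t=r_t(A_t)$. By conditional independence, $\mu_t=\E[R_t\mid\F_t]=V_t(A_t,S_*)$. By the tower rule, the Bayes regret is $\E\sum_t(V_t(S_*,S_*)-\mu_t)$.

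Now set $A_{t,*}=S_*$, and replace the optimal mean in \eqref{eq:T1} by $V_t(S_*,S_*)$. The argument of Sec.~\ref{sec:tsproof} under (C) used only three facts: rewards and claims lie in $[0,1]$; the pairs $(A_t,B_t)$ and $(A_{t,*},S_*)$ have the same law given $\G_t$; and $V_t(A_t,S_*)=\mu_t$. All three hold here. So the Bayes regret is at most $\sqrt{(m-1)n}\le\sqrt{(K-1)n}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\Sset=[m]$. We make every arm $a>m$ a copy of arm $1$, so it suffices to treat $K=m$. Define
\[
\eta_t=2\big(\sqrt{n-t+1}-\sqrt{n-t}\big)=\int_{n-t}^{n-t+1}\frac{dx}{\sqrt x},
\]
and note that $\eta_t\sqrt{n-t}\le1$.

\textbf{The model.}
A context is a pair $x=(t,p)$, where $p$ is a distribution on $[m]$ with full support. For such a context, let $\eta=\eta_t$, $Z=\sum_sp_s^{3/2}$ and $\rho_a=p_a^{3/2}/Z$. Call arm $a$ \emph{active} if $2\eta/\sqrt{p_a}\le\gamma$. Let $h_a=2\eta/\sqrt{p_a}$ if $a$ is active, and $h_a=0$ otherwise. In both cases,
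\begin{equation}
h_a^2\sqrt{p_a}=2\eta h_a.
\label{eq:h}
\end{equation}
Define
\[
\beta_a(s)=h_a\Big(\ind{s=a}-\frac{p_a\sqrt{p_s}}Z\Big),\qquad
y_a=\sigma h_a(1-\rho_a)\Big(\frac12+\frac45h_a^2\Big).
\]
Since $p_a\sqrt{p_s}\le\max\{p_a,p_s\}^{3/2}\le Z$, we have $|\beta_a(s)|\le h_a\le\gamma\le1/2$. Also $0\le y_a\le\sigma\gamma$. Expanding the definitions gives
\begin{equation}
\sum_sp_s\beta_a(s)=0,\qquad\beta_a(a)=h_a(1-\rho_a),\qquad\sum_s\sqrt{p_s}\,\beta_a(s)^2=h_a^2\sqrt{p_a}\,(1-\rho_a).
\label{eq:beta}
\end{equation}

In context $x$ and state $s$, arm $a$ pays
\[
R=\tfrac12-y_a+\sigma\zeta,\qquad\text{where }\ \mathbb P(\zeta=\pm1)=\frac{1\pm\beta_a(s)}2.
\]
This reward is $\sigma^2$-sub-Gaussian by Hoeffding's lemma, and it lies within $(1+\gamma)\sigma$ of $1/2$. Its mean is $\mu(a,x,s)=1/2-y_a+\sigma\beta_a(s)$, which is within $2\sigma\gamma\le1/2$ of $1/2$. So (B) holds.

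\textbf{The contexts.}
Let $X_t=(t,P_t)$, where $P_t$ is the posterior of $S_*$ given $H_t$. Suppose that $P_t=p$ and arm $a$ is played. By the first identity in \eqref{eq:beta}, the sign $\zeta$ is uniform given the history and the arm, and Bayes' rule gives
\[
P_{t+1}(s)=p_s\big(1+\zeta\beta_a(s)\big).
\]
Thus $P_{t+1}$ has full support, and it is a function of $H_{t+1}$ that does not depend on the policy. Only finitely many contexts can be reached, and we let $\Xset$ consist of these.

\textbf{The information gained in one round.}
Let $\Phi(p)=\sum_s\sqrt{p_s}-1$ and $\Psi_t=2\sigma\sqrt{n-t+1}\,\Phi(P_t)$, so that $\Psi_{n+1}=0$. Let $\E'$ denote expectation given $H_t$ and $A_t=a$, and write $p=P_t$.

For $|\beta|\le1$, the binomial series gives $\frac12(\sqrt{1+\beta}+\sqrt{1-\beta})=1-\sum_{k\ge1}q_k\beta^{2k}$, with $q_k>0$ and $q_1=1/8$. Setting $\beta=1$ shows that $\sum_{k\ge2}q_k=7/8-1/\sqrt2<1/5$. The expression is therefore at least $1-\beta^2/8-\beta^4/5$. Together with \eqref{eq:beta} and \eqref{eq:h}, this yields
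\[
\Phi(p)-\E'\Phi(P_{t+1})\le\Big(\frac18+\frac{h_a^2}5\Big)h_a^2\sqrt{p_a}\,(1-\rho_a)=\frac{\eta\,y_a}{2\sigma}.
\]
Since $\eta\sqrt{n-t}\le1$, we obtain
\begin{equation}
\Psi_t-\E'\Psi_{t+1}=\sigma\eta\,\Phi(p)+2\sigma\sqrt{n-t}\,\big(\Phi(p)-\E'\Phi(P_{t+1})\big)\le\sigma\eta\,\Phi(p)+y_a.
\label{eq:drop}
\end{equation}

\textbf{The regret in one round.}
Let $\Delta_t=\mu(A_{t,*},X_t,S_*)-\mu(A_t,X_t,S_*)$. In state $s$, the best arm is at least as good as arm $s$. By \eqref{eq:beta},
\begin{equation}
\E'\Delta_t\ge\sum_sp_s\big(\mu(s,X_t,s)-\mu(a,X_t,s)\big)=y_a+\sum_sG_s,
\label{eq:oneround}
\end{equation}
where
\[
G_s=p_s\big(\sigma\beta_s(s)-y_s\big)=\sigma p_sh_s(1-\rho_s)\Big(\frac12-\frac45h_s^2\Big)\ge0.
\]
Let $e_s=\sigma\eta\sqrt{p_s}\,(1-\rho_s)-G_s$. Then $e_s\le\sigma\eta\sqrt{p_s}$, so $\sum_se_s\le\sigma\eta\sqrt m$. We also have $e_s\le2\sigma\eta^2/\gamma$. For an inactive arm, this follows from $\sqrt{p_s}<2\eta/\gamma$. For an active arm, $p_sh_s=2\eta\sqrt{p_s}$, and so by \eqref{eq:h},
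\[
e_s=\frac85\sigma\eta\sqrt{p_s}\,(1-\rho_s)h_s^2\le\frac{16}5\sigma\eta^2h_s\le\frac85\sigma\eta^2\le\frac{2\sigma\eta^2}{\gamma}.
\]
Finally, $\sum_s\sqrt{p_s}\,\rho_s\le\sum_s\rho_s=1$, which gives $\sum_sG_s\ge\sigma\eta\,\Phi(p)-\sum_se_s$. Combining this with \eqref{eq:drop} and \eqref{eq:oneround}, we find that for every arm $a$,
\[
\E'\Delta_t\ge\Psi_t-\E'\Psi_{t+1}-\min\Big\{\sigma\eta_t\sqrt m,\ \frac{2\sigma m\eta_t^2}\gamma\Big\}.
\]

\textbf{Summing over rounds.}
After taking expectations, the potentials telescope to $\Psi_1=2\sigma\sqrt n\,\Phi(P_1)$. In the last $m$ rounds we use the first term of the minimum, together with $\sum_{t>n-m}\eta_t=2\sqrt m$. In the other rounds we use the second term. By Jensen's inequality, $\sum_{t\le n-m}\eta_t^2\le\int_m^ndx/x=\log(n/m)$. Hence
\[
\Bregret(n)\ge2\sigma\sqrt n\,\Phi(P_1)-2\sigma m-\frac{2\sigma m}{\gamma}\log\frac nm,
\]
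which is the stated bound. \qed

\end{document}
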